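# Conic bounds on joint spectral characteristics: optimal constants for embedded pairs of cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Protasov, Jungers and Blondel showed that if a compact set of $n\times n$ matrices preserves an embedded pair of cones with parameter $\beta$, then a conic program gives its joint spectral subradius within a factor $\beta$. We prove that the best factor in terms of $n$ and $\beta$ is $\frac{\beta-1}{n(\beta^{1/n}-1)}$, which increases with $n$ to $\frac{\beta-1}{\ln\beta}$. It is attained by two nonnegative matrices, for products of every length $k\ge n$. Under the same assumption, the best factor for the joint spectral radius is $\frac{n\sqrt\beta}{\sqrt\beta+n-1}$. We then show that adding a second program, posed on the dual of the inner cone, gives the subradius within a factor $\sqrt\beta$. This factor is optimal once $n$ is large enough in terms of $\beta$. The main tool is a sharp inequality between the column minima of a positive stochastic matrix and its projective diameter.

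## 1 Introduction

Let $\mathcal M$ be a nonempty compact set of real $n\times n$ matrices, $n\ge2$, and let $\mathcal M_k$ be the set of its products of length $k$. The fastest and the slowest growth of these products are measured by the joint spectral radius [16] and the joint spectral subradius [8]:

$$\hat\rho(\mathcal M)=\lim_{k\to\infty}\max_{A\in\mathcal M_k}\|A\|^{1/k},\qquad \check\rho(\mathcal M)=\lim_{k\to\infty}\min_{A\in\mathcal M_k}\|A\|^{1/k}.$$

Their uses in control, wavelets and combinatorics are surveyed in [9]. Both are hard to compute, and no algorithm approximates the subradius of arbitrary matrices [18].

Invariant cones make approximation possible. Extending earlier work on nonnegative matrices (see [2]), Protasov, Jungers and Blondel [14] introduced the joint conic radius $\hat\sigma$ and subradius $\check\sigma$, both computable by conic programming. They proved that $\hat\rho\le\hat\sigma\le n\hat\rho$. When a second invariant cone is embedded in the first, they also proved that $\check\sigma\le\check\rho\le\beta\check\sigma$, where $\beta$ measures the width of the inner cone. Applying these bounds to $\mathcal M_k$ gives any desired accuracy. The constants matter because the required $k$ is proportional to their logarithms, and the size of the program is exponential in $k$.

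The estimate for the subradius has since been used to study continuity [10] and feedback stabilization [11]. Other algorithms, based on polytope antinorms, have been developed [7, 6], as have methods for constructing invariant cones [13]. We know of no improvement of the constant $\beta$ for general embedded pairs. The errors observed in [14] were much smaller than predicted, and that paper asks whether better rates can be proved.

We determine how far these estimates can be improved for sets with an invariant embedded pair. For $\beta>1$ put

$$\gamma_n(\beta)=\frac1n\sum_{j=0}^{n-1}\beta^{j/n}=\frac{\beta-1}{n(\beta^{1/n}-1)},\qquad \eta_n(\beta)=\frac{n\sqrt\beta}{\sqrt\beta+n-1},$$

and put $\gamma_n(1)=\eta_n(1)=1$. Both functions are nondecreasing in $n$ and in $\beta$. As $n\to\infty$ they tend to $(\beta-1)/\ln\beta$ and $\sqrt\beta$ respectively. We prove that

$$\check\rho\le\gamma_n(\beta)\,\check\sigma,\qquad \hat\sigma\le\eta_n(\beta)\,\hat\rho,\qquad \check\rho^{\,2}\le\beta\,\check\sigma\,\check\sigma^*, \tag{1}$$

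where $\check\sigma^*$ is the conic subradius of the transposed matrices with respect to the dual of the *inner* cone. The first two inequalities are sharp for every $n$ and $\beta$. The third is sharp for every $\beta$ in all sufficiently large dimensions. In each case a single set gives equality for all product lengths $k$.

Thus a better analysis of the original program for the subradius can gain only a logarithmic factor in high dimension, while a second program replaces $\beta$ by $\sqrt\beta$. Neither improves the worst-case order $1/k$ of the error. These lower bounds concern the conic programs, and not arbitrary algorithms.

The first inequality in (1) rests on a sharp lower bound for the Doeblin coefficient of a stochastic matrix (see [12]) in terms of Birkhoff's projective diameter [1]. For two states, it amounts to the known bound on total variation by the Hilbert metric, due to Reeb, Kastoryano and Wolf [15] and Cohen and Fausti [3]. For three or more states it appears to be new.

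**Outline.** Section 2 collects definitions and lemmas. In Section 3 we find the exact worst-case errors for each embedded pair, prove (1), construct the extremal sets and treat particular cones. Section 4 gives the resulting product lengths, and Section 5 gives two applications. Two proofs are deferred to appendices.

## 2 Notation and auxiliary results

A *cone* is closed, convex and pointed, and has nonempty interior. For a cone $K$ we write $x\ge y$ if $x-y\in K$, and we denote the dual cone by $K^*=\{y:(y,x)\ge0\ \forall x\in K\}$. The basis vectors are $e_1,\dots,e_n$, and $e$ is their sum.

**Definition 1.** [14] *If $AK\subset K$ for all $A\in\mathcal M$, the joint conic radius and subradius are*

$$\begin{aligned}\hat\sigma_K(\mathcal M)&=\inf\{\lambda\ge0:\ \exists v\in\operatorname{int}K,\ Av\le\lambda v\ \ \forall A\in\mathcal M\},\\ \check\sigma_K(\mathcal M)&=\sup\{\lambda\ge0:\ \exists v\in K\setminus\{0\},\ Av\ge\lambda v\ \ \forall A\in\mathcal M\}.\end{aligned}$$

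An *embedded pair* $(K,K')$ consists of a cone $K$ and a closed convex cone $K'\ne\{0\}$ with $K'\setminus\{0\}\subset\operatorname{int}K$. The inner cone $K'$ is allowed to have empty interior. The pair is *invariant* for $\mathcal M$ if every $A\in\mathcal M$ preserves both cones. The symbols $\hat\sigma,\check\sigma$ without a subscript refer to the outer cone.

**Definition 2.** [14] *Consider the lines that miss the origin and meet $K$ and $K'$ in segments $[x,y]$ and $[x',y']$, labelled in the order $x,x',y',y$. The parameter $\beta(K,K')$ is the supremum of $|x-y'|/|x-x'|$ over these lines.*

**Theorem 1.** [14] *If $\mathcal M$ has an invariant cone, then $\hat\rho\le\hat\sigma\le n\hat\rho$ and $\check\sigma\le\check\rho$. If it has an invariant pair with parameter $\beta$, then also $\check\rho\le\beta\check\sigma$.*

The next lemma says that $\ln\beta$ is the diameter of $K'$ in the Hilbert metric of $K$. It is proved in Appendix A.

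**Lemma 1.** *The parameter $\beta(K,K')$ is the smallest $\beta$ such that*

$$(p,a)(q,b)\le\beta\,(p,b)(q,a)\qquad\text{for all }p,q\in K^*,\ a,b\in K'. \tag{2}$$

Inequality (2) is linear in each of the four vectors, so it suffices to check it on generators. In particular, let $K=\mathbb R^n_+$ and let $K'$ be generated by finitely many positive vectors. Then $\beta$ is the largest value of $\max_i(a_i/b_i)\big/\min_i(a_i/b_i)$ over pairs of generators $a,b$.

We also need certificates of infeasibility, which come from the usual separation argument.

**Lemma 2.** *Let $K$ be an invariant cone of $\mathcal M$. If $\lambda>\check\sigma_K(\mathcal M)$, there are $A_1,\dots,A_m\in\mathcal M$ and $y_1,\dots,y_m\in K^*\setminus\{0\}$ such that, with $f=\sum_jy_j$,*

$$\sum_j(y_j,A_jx)\le\lambda(f,x)\qquad\text{for all }x\in K. \tag{3}$$

*If $0\le\lambda<\hat\sigma_K(\mathcal M)$, the same holds with inequality (3) reversed.*

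*Proof.* The set $S=\operatorname{conv}\{A^Ty-\lambda y:\ A\in\mathcal M,\ y\in K^*,\ |y|=1\}$ is compact. It suffices to show that $S$ meets $-K^*$ in the first case and $K^*$ in the second.

If $S$ misses $-K^*$, strict separation gives $v\in K$ with $(s,v)>0$ on $S$. Then $v\neq0$ and $Av\ge\lambda v$ for all $A$, so $\lambda\le\check\sigma$.

If $S$ misses $K^*$, we get $v\in K$ with $(s,v)<0$ on $S$. Then $\lambda v-Av\in\operatorname{int}K$ for all $A$. Hence $v\in\operatorname{int}K$ and $\lambda\ge\hat\sigma$. □

**Lemma 3.** *Let $(K,K')$ be invariant for $\mathcal M$, let $f\in K^*\setminus\{0\}$ and let $\theta\ge0$. If every $x\in K'$ admits $A\in\mathcal M$ with $(f,Ax)\le\theta(f,x)$, then $\check\rho\le\theta$. If every $x\in K'$ admits $A\in\mathcal M$ with $(f,Ax)\ge\theta(f,x)$, then $\hat\rho\ge\theta$.*

*Proof.* Fix $x_0\in K'\setminus\{0\}$. By iteration of the hypothesis, it is enough to show that $(f,\Pi x_0)$ and $\|\Pi\|$ are comparable, uniformly over all products $\Pi$.

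By compactness, $(f,z)$ is comparable with $|z|$ on $K'$. Since $x_0$ is interior to $K$, we have $-\Pi x_0\le\Pi h\le\Pi x_0$ for all $h$ in a fixed ball around $0$. As $K$ is pointed, this gives $\|\Pi\|\le\mathrm{const}\cdot|\Pi x_0|$. The opposite bound is immediate. □

## 3 Main results

### 3.1 The exact constants of an embedded pair

**Definition 3.** *A* system *for $(K,K')$ is a finite list of vectors $y_j\in K^*\setminus\{0\}$ and $x_j\in K'$, $j=1,\dots,m$, such that $(f,x_j)=1$ for all $j$, where $f=\sum_jy_j$. Its* trace *is $\sum_j(y_j,x_j)$. We denote by $\check\tau(K,K')$ and $\hat\tau(K,K')$ the infimum and the supremum of all traces.*

The trace of a system is the trace of the matrix $N_{ij}=(y_j,x_i)$. This matrix is positive and its rows sum to one. By Lemma 1,

$$N_{ij}N_{kl}\le\beta\,N_{il}N_{kj}\qquad\text{for all }i,j,k,l. \tag{4}$$

**Lemma 4.** *In Definition 3 it suffices to take $m\le n$.*

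*Proof.* Given a system, consider the nonempty polyhedron $\{t\in\mathbb R^m_+:\sum t_jy_j=f\}$. Pairing the equation with an interior point of $K$ shows that it is bounded. The function $\sum t_j(y_j,x_j)$ takes its extreme values at vertices, and a vertex has at most $n$ nonzero coordinates. The pairs $(t_jy_j,x_j)$ with $t_j>0$ again form a system. □

**Theorem 2.** *Every set $\mathcal M$ with invariant pair $(K,K')$ satisfies*

$$\check\sigma\ge\check\tau(K,K')\,\check\rho,\qquad \hat\sigma\le\hat\tau(K,K')\,\hat\rho.$$

*For every embedded pair, both constants are best possible.*

*Proof.* Let $y_j\in K^*\setminus\{0\}$ and $f=\sum y_j$. Any $z_j\in K'$ can be written as $(f,z_j)x_j$ with $x_j\in K'$ and $(f,x_j)=1$. Therefore

$$\check\tau\min_j(f,z_j)\ \le\ \sum_j(y_j,z_j)\ \le\ \hat\tau\max_j(f,z_j). \tag{5}$$

For the first inequality we may assume $\check\tau>0$. Let $\lambda>\check\sigma$ and take $A_j,y_j$ from Lemma 2. For $x\in K'$, apply (5) to $z_j=A_jx$. Together with (3), this gives $\min_j(f,A_jx)\le(\lambda/\check\tau)(f,x)$. By Lemma 3, $\check\tau\check\rho\le\lambda$.

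In the same way, $0\le\lambda<\hat\sigma$ gives $\max_j(f,A_jx)\ge(\lambda/\hat\tau)(f,x)$ on $K'$, and so $\hat\tau\hat\rho\ge\lambda$. Passing to the limit in $\lambda$ proves both inequalities.

For optimality, take a system with trace $\tau$ and put

$$\mathcal R=\{x_1f^T,\dots,x_mf^T\}. \tag{6}$$

These matrices map $K$ into $K'$. Since $x_if^Tx_jf^T=x_if^T$, we have $\mathcal R_k=\mathcal R$ for all $k$, and $\check\rho(\mathcal R)=\hat\rho(\mathcal R)=1$.

Suppose that $(f,v)x_j\ge\lambda v$ for all $j$, with $v\in K\setminus\{0\}$ and $\lambda>0$. Then $(f,v)>0$, because $K$ is pointed. Pairing with $y_j$ and summing gives $\tau(f,v)\ge\lambda(f,v)$. The reversed inequalities, with $v\in\operatorname{int}K$, give $\tau\le\lambda$ in the same way. Hence

$$\check\sigma(\mathcal R)\le\tau\le\hat\sigma(\mathcal R). \tag{7}$$

It remains to let $\tau$ tend to $\check\tau$ or to $\hat\tau$. □

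The problem is now to find the extreme traces of stochastic matrices that satisfy (4).

### 3.2 The joint spectral radius

The largest trace is found by geometric symmetrization, a standard device for Perron roots [17].

**Theorem 3.** *If $\mathcal M$ has an invariant pair in $\mathbb R^n$ with parameter $\beta$, then $\hat\rho\le\hat\sigma\le\eta_n(\beta)\,\hat\rho$.*

*Proof.* By Theorem 2 and Lemma 4, it suffices to show that $\operatorname{tr}N\le\eta_m(\beta)$ for a positive row-stochastic $m\times m$ matrix $N$ satisfying (4).

Let $\pi$ be the stationary distribution of $N$. Put $d_i=N_{ii}$, $\tau=\sum d_i$ and $\xi_i=\sqrt{d_i/\pi_i}$. Then

$$\sum_{i,j}\pi_iN_{ij}\xi_i\xi_j\le\sum_{i,j}\pi_iN_{ij}\frac{\xi_i^2+\xi_j^2}{2}=\tau .$$

The diagonal terms on the left equal $d_i^2$. For $i\ne j$, (4) gives $N_{ij}N_{ji}\ge d_id_j/\beta$, so the terms $(i,j)$ and $(j,i)$ add up to at least $2d_id_j/\sqrt\beta$. Thus

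$$\tau\ \ge\ \frac{\tau^2}{\sqrt\beta}+\Big(1-\frac1{\sqrt\beta}\Big)\sum_id_i^2\ \ge\ \tau^2\,\frac{\sqrt\beta+m-1}{m\sqrt\beta}.\qquad\square$$

### 3.3 The joint spectral subradius

To find the smallest trace we prove a stronger, multiplicative inequality.

**Theorem 4.** *Let $\beta>1$. Let $N$ be a positive row-stochastic matrix with $m$ columns that satisfies (4), and put $z_j=\min_iN_{ij}$. Then*

$$\prod_{j=1}^m\big(1+(\beta-1)z_j\big)\ \ge\ \beta. \tag{8}$$

*Conversely, every positive vector $z$ with equality in (8) is the vector of column minima of such a matrix.*

*Proof.* Suppose that (8) fails. Then the numbers $\log_\beta(1+(\beta-1)z_j)$ sum to less than one. We can therefore choose positive weights $q_j$ with

$$\sum_jq_j=1,\qquad (\beta-1)z_j<\beta^{q_j}-1\quad\text{for all }j. \tag{9}$$

Let $x$ be a row of $N$ that minimizes $\sum_jq_j\log x_j$. Number the columns so that $x_1/q_1\ge\dots\ge x_m/q_m$. For each $j$ choose a row $x^{(j)}$ with $x^{(j)}_j=z_j$, and put

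$$t_k=\log_\beta\frac{x_k}{z_k},\qquad a_{jk}=\log_\beta\frac{x^{(j)}_k}{z_k}.$$

Then $a_{jj}=0$. Apply (4) in the columns $j,k$, first to the rows $x^{(j)},x^{(k)}$ and then to the rows $x^{(j)},x$. This gives

$$a_{jk}+a_{kj}\le1,\qquad a_{jk}-t_k\le1-t_j. \tag{10}$$

The choice of $x$ gives

$$\sum_kq_k(a_{jk}-t_k)\ge0\qquad\text{for every }j. \tag{11}$$

Fix $l\in\{1,\dots,m\}$ and write

$$s=\sum_{j\le l}q_j,\qquad T=\sum_{j\le l}q_jt_j,\qquad E=\sum_{j<k\le l}q_jq_k.$$

Multiply (11) by $q_j$ and sum over $j\le l$. By the first inequality in (10), the terms with $k\le l$ contribute at most $E-sT$. By the second, the terms with $k>l$ contribute at most $(1-s)(s-T)$. Hence

$$T\le E+s(1-s).$$

Put $u_j=q_{j+1}+\dots+q_m$, so that $u_0=1$ and $u_m=0$. Then $E+s(1-s)=\sum_{j\le l}q_ju_j$. We have shown that

$$\sum_{j\le l}q_j(u_j-t_j)\ge0,\qquad l=1,\dots,m.$$

The numbers $x_j/q_j$ are positive and nonincreasing, so summation by parts yields $\sum_jx_j(u_j-t_j)\ge0$. Using $\beta^h\ge1+h\ln\beta$, we obtain

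$$\sum_jz_j\beta^{u_j}=\sum_jx_j\beta^{u_j-t_j}\ \ge\ \sum_jx_j=1.$$

On the other hand, (9) gives

$$\sum_jz_j\beta^{u_j}<\sum_j\frac{\beta^{u_{j-1}}-\beta^{u_j}}{\beta-1}=1.$$

This contradiction proves (8).

For the converse put $R_1=1$ and $R_{j+1}=R_j(1+(\beta-1)z_j)$, so that $R_{m+1}=\beta$. Define

$$N_{ij}=\begin{cases}z_jR_j/R_i,&j\ge i,\\ \beta z_jR_j/R_i,&j<i.\end{cases}$$

Since $z_jR_j=(R_{j+1}-R_j)/(\beta-1)$, row $i$ sums to $\frac{(\beta-R_i)+\beta(R_i-1)}{(\beta-1)R_i}=1$. The entrywise quotient of two distinct rows takes two values whose ratio is $\beta$, so (4) holds. Finally, $1=R_1<\dots<R_m<\beta$ shows that the minimum of column $j$ is $N_{jj}=z_j$. □

**Theorem 5.** *If $\mathcal M$ has an invariant pair in $\mathbb R^n$ with parameter $\beta$, then $\check\sigma\le\check\rho\le\gamma_n(\beta)\,\check\sigma$.*

*Proof.* Let $N$ be the matrix of a system with $m\le n$. If $\beta=1$, its rows coincide and its trace is $1$. If $\beta>1$, then (8) and the arithmetic–geometric mean inequality give

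$$\operatorname{tr}N\ \ge\ \sum_jz_j\ \ge\ \frac{m(\beta^{1/m}-1)}{\beta-1}\ \ge\ \frac1{\gamma_n(\beta)}. \tag{12}$$

Now apply Lemma 4 and Theorem 2. □

We next show that Theorems 3 and 5 are sharp, and that neither longer products nor a better choice of cone can lower the constants.

**Theorem 6.** *Let $n\ge2$, $\beta>1$ and $K=\mathbb R^n_+$. There is an embedded pair $(K,K')$ with parameter $\beta$ for which the equality*

$$\check\rho(\mathcal M)^k=\gamma_n(\beta)\,\check\sigma(\mathcal M_k)$$

*is attained by sets $\mathcal M$ preserving this pair, of each of the following kinds:*

*a) $n$ positive matrices, for all $k\ge1$;*

*b) two nonnegative matrices, for all $k\ge n$;*

*c) three nonnegative matrices, for all $k\ge n$, such that no other invariant cone of $\mathcal M_k$ gives a better bound than $K$.*

*The same holds, with another cone $K'$, for the equality $\hat\sigma(\mathcal M_k)=\eta_n(\beta)\,\hat\rho(\mathcal M)^k$.*

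*Proof.* Let $x$ be the probability vector proportional to

$$(1,\beta^{1/n},\dots,\beta^{(n-1)/n})\ \text{ for the subradius},\qquad(\sqrt\beta,1,\dots,1)\ \text{ for the radius}.$$

Its first coordinate $\xi$ satisfies $n\xi=1/\gamma_n(\beta)$ in the first case and $n\xi=\eta_n(\beta)$ in the second. Let $P$ be the cyclic shift, $Pe_j=e_{j+1}$ with indices modulo $n$, and let $K'$ be generated by $x,Px,\dots,P^{n-1}x$.

In the first case, the entrywise quotient of two distinct generators takes the values $\beta^{s/n}$ and $\beta^{s/n-1}$, for some $s$. In the second case its extreme values are $\beta^{\pm1/2}$. So $\beta(K,K')=\beta$ in both.

a) The vectors $y_j=e_j$, $x_j=P^{j-1}x$ form a system with $f=e$ and trace $n\xi$. Take the set $\mathcal R$ of (6). Inequality (7), together with Theorem 5 or Theorem 3, gives the equality.

b) Take $A_0=xe^T$ and $A_1=P$. Both matrices preserve $K'$ and are column-stochastic, so $\check\rho=\hat\rho=1$. For $k\ge n$ and $0\le j<n$ we have $A_1^jA_0^{k-j}=P^jxe^T$. Hence $\mathcal M_k\supset\mathcal R$. Enlarging a set can only decrease $\check\sigma$ and increase $\hat\sigma$, so the equality follows from a) and Theorems 5 and 3.

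c) Add the matrix $A_2=\theta xe_1^T$, with $\theta=1/\xi$ for the subradius and $\theta=1$ for the radius. In the first case $(e,A_2z)\ge(e,z)$ on $K'$, because $\xi$ is the smallest coordinate of $x$. So still $\check\rho=1$. In the second case the column sums of $A_2$ are at most one, so still $\hat\rho=1$. The equality follows as in b).

For $k\ge n$, the products $A_2^{k-j}P^j$, $0\le j<n$, are positive multiples of the $n$ matrices $xe_i^T$. A cone $C$ invariant under $\mathcal M_k$ therefore contains $z_ix$ for all $z\in C$ and all $i$. Since $C$ is pointed, it follows that $C\subset K$ or $C\subset-K$. The cones $C$ and $-C$ give the same bounds. If $C\subset K$, every vector feasible for $C$ in Definition 1 is feasible for $K$. □

### 3.4 Using the dual of the inner cone

Transposing the matrices can improve the bound on particular examples [14]. If the transposes are taken with the cone $K^*$, it gains nothing in the worst case. Indeed, for the triple in Theorem 6c and $k\ge n$, the transposed products include multiples of all the matrices $e_ix^T$. Their conic subradius on $K^*=\mathbb R^n_+$ is therefore zero.

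The larger cone $(K')^*$ behaves differently.

**Definition 4.** *For a set $\mathcal M$ with invariant pair $(K,K')$, let $\check\sigma^*(\mathcal M)$ be the supremum of the $\mu\ge0$ for which there is a linear functional $\varphi$, nonnegative and not identically zero on $K'$, with*

$$\varphi(Ax)\ge\mu\,\varphi(x)\qquad\text{for all }A\in\mathcal M,\ x\in K'.$$

Iterating this inequality shows that $\check\sigma^*\le\check\rho$. In the language of [7], $\check\sigma^*$ is the best bound given by a linear antinorm on $K'$. After restriction to the span of $K'$, it is the conic subradius of the adjoint operators on the dual of $K'$.

On its own, $\check\sigma^*$ has no better guarantee than $\check\sigma$. For the transposes of the subradius examples in Theorem 6, with the invariant pair $((K')^*,K^*)$, it is off by the factor $\gamma_n(\beta)$. The two bounds together, however, satisfy a stronger estimate.

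For $\beta>1$ let $r(\beta)$ be the least integer $r$ with $\gamma_r(\beta)\ge\sqrt\beta$. It exists because $(\beta-1)/\ln\beta>\sqrt\beta$. For example, $r(\beta)=3$ when $\beta\ge729$.

**Theorem 7.** *If $\mathcal M$ has an invariant pair with parameter $\beta$, then*

$$\check\rho^{\,2}\le\beta\,\check\sigma\,\check\sigma^*,\qquad\text{and hence}\qquad \max\{\check\sigma,\check\sigma^*\}\le\check\rho\le\sqrt\beta\,\max\{\check\sigma,\check\sigma^*\}.$$

*For every $\beta>1$ and $n\ge2r(\beta)$, there is a finite set of nonnegative $n\times n$ matrices with an invariant pair of parameter $\beta$ such that*

$$\check\sigma(\mathcal M_k)=\check\sigma^*(\mathcal M_k)=\check\rho(\mathcal M)^k/\sqrt\beta>0\qquad\text{for all }k\ge1.$$

*Proof.* Let $\lambda>\check\sigma$ and $\mu>\check\sigma^*$. Take $A_j,y_j,f$ as in (3). Apply Lemma 2 also to the adjoint operators on the span of $K'$. This gives $B_i\in\mathcal M$ and $w_i\in K'\setminus\{0\}$ such that, with $u=\sum_iw_i$,

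$$\sum_i\varphi(B_iw_i)\le\mu\,\varphi(u)$$

for every linear functional $\varphi$ that is nonnegative on $K'$. We use this with $\varphi=(f,\cdot)$.

Let $x\in K'$. Inequality (2), with $p=B_i^Tf$, $q=y_j$, $a=A_jx$ and $b=w_i$, reads

$$(f,B_iA_jx)\,(y_j,w_i)\le\beta\,(f,B_iw_i)\,(y_j,A_jx).$$

Summing over $i$ and $j$ gives

$$(f,u)\min_{i,j}(f,B_iA_jx)\le\beta\,\mu(f,u)\,\lambda(f,x).$$

Since $(f,u)>0$, Lemma 3 applied to $\mathcal M_2$ yields $\check\rho^{\,2}\le\beta\lambda\mu$. This proves the inequality.

We now construct the example. Write $r=r(\beta)\ge2$, $\gamma=\gamma_r(\beta)$ and $c=\sqrt\beta\le\gamma$. Let $C$ be the $r\times r$ circulant with entries $C_{ij}=\beta^{((i-j)\bmod r)/r}$. Its diagonal entries are $1$, and every row and column has mean $\gamma$. With $J$ the $r\times r$ matrix of ones, put

$$G=\begin{pmatrix}C&cJ\\ cJ&C\end{pmatrix}.$$

If $n>2r$, append $n-2r$ copies of the first row. Let $K=\mathbb R^n_+$, and let $K'$ be generated by the columns $g_1,\dots,g_{2r}$ of $G$.

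For two distinct columns in the same block, the entrywise quotient takes the values $\beta^{s/r}$, $1$ and $\beta^{s/r-1}$, for some $0<s<r$. For columns in different blocks, its values lie in $[1/c,c]$. Hence $\beta(K,K')=\beta$.

Put $f=\frac1r\sum_{j\le r}e_j$ and $u=\frac1r\sum_{i=r+1}^{2r}g_i$, and define

$$\mathcal M=\{g_jf^T:\ j\le r\}\ \cup\ \{ue_i^T:\ r<i\le2r\}\ \cup\ \{cI\}.$$

This set preserves both cones. For $j\le r<i\le 2r$ we have

$$(f,g_j)=(e_i,u)=\gamma\ge c,\qquad (f,u)=(e_i,g_j)=c.$$

So every product of length $k$ is either $c^kI$, or one of finitely many nonzero rank-one matrices multiplied by a scalar that is at least $c^{k-1}$. Thus $\check\rho=c$.

Suppose that $v\in K\setminus\{0\}$ is feasible for $\check\sigma$ with some $\lambda>0$. Then $(f,v)>0$. The $j$th coordinate of $(f,v)g_j\ge\lambda v$ gives $(f,v)\ge\lambda v_j$. Averaging over $j\le r$ gives $\lambda\le1$.

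Suppose that $\varphi$ is feasible for $\check\sigma^*$ with some $\mu>0$. Then $\varphi(u)>0$, since otherwise $\varphi$ would vanish on $K'$. From $ue_i^Tg_i=u$ we get $\varphi(u)\ge\mu\varphi(g_i)$. Averaging over $r<i\le2r$ gives $\mu\le1$.

Finally, $\mathcal M_k\supset c^{k-1}\mathcal M$. Hence both $\check\sigma(\mathcal M_k)$ and $\check\sigma^*(\mathcal M_k)$ are at most $c^{k-1}$. By the first part of the theorem their product is at least $c^{2k-2}$, so both equal $c^{k-1}$. □

### 3.5 Particular cones

For a given pair, Theorem 2 can give better constants than (1). Consider the cone $\mathbb R^n_{+,c}$ of nonnegative vectors whose largest entry is at most $c$ times the smallest, where $c\ge1$. Here $\beta=c^2$ [14].

**Proposition 1.** *For the pair $(\mathbb R^n_+,\mathbb R^n_{+,c})$,*

$$\frac1{\check\tau}=\frac{1+(n-1)c}{n},\qquad\hat\tau=\frac{nc}{c+n-1}.$$

*Proof.* Scale a system so that $\sum_lf_l=1$. If $x\in\mathbb R^n_{+,c}$ and $(f,x)=1$, then

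$$\frac1{c-(c-1)f_l}\le x_l\le\frac c{1+(c-1)f_l}.$$

Therefore the trace lies between $\sum_l\frac{f_l}{c-(c-1)f_l}$ and $\sum_l\frac{cf_l}{1+(c-1)f_l}$. The first sum is convex in $f$ and the second is concave, so their respective minimum and maximum occur at $f=e/n$. This gives the stated bounds. They are attained with $y_j=e_j/n$ and with $x_j$ proportional to $ce-(c-1)e_j$ or to $e+(c-1)e_j$ respectively. □

One may also fix only the outer cone. Let $\Gamma(K,\beta)$ and $H(K,\beta)$ be the suprema of $1/\check\tau(K,K')$ and of $\hat\tau(K,K')$ over all $K'$ with $\beta(K,K')\le\beta$. By Theorem 2, these are the best factors for the subradius and the radius on the cone $K$.

**Theorem 8.** *Let $\beta>1$.*

*a) For every polyhedral cone $K\subset\mathbb R^n$, $\ \Gamma=\gamma_n(\beta)$ and $H=\eta_n(\beta)$.*

*b) For the Lorentz cone in $\mathbb R^n$, $\ \Gamma=1/(1-t)<\sqrt\beta$ and $H=1+t$, where*

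$$t=(\sqrt\beta-1)\sqrt{\frac{n-1}{(n-1)(\beta+1)+2\sqrt\beta}}.$$

*c) For the cone of positive semidefinite $r\times r$ matrices, $r\ge2$,*

$$\tfrac1r\beta^{1-1/r}\le\gamma_r(\beta)\le\Gamma\le\beta^{1-1/r}.$$

The proof is given in Appendix B.

## 4 The length of products needed for a given accuracy

The set $\mathcal M_k$ preserves every invariant pair of $\mathcal M$, and its joint spectral quantities are the $k$th powers of those of $\mathcal M$. Theorems 3, 5, 6a and 7 therefore give the following.

**Corollary 1.** *Fix $n\ge2$, $\beta>1$ and $\varepsilon>0$. Consider all compact sets of $n\times n$ matrices, each with an invariant pair of parameter at most $\beta$.*

*a) The bound $\check\sigma(\mathcal M_k)^{1/k}\ge e^{-\varepsilon}\check\rho(\mathcal M)$ holds for all of them if and only if $k\ge\varepsilon^{-1}\ln\gamma_n(\beta)$.*

*b) The bound $\hat\sigma(\mathcal M_k)^{1/k}\le e^{\varepsilon}\hat\rho(\mathcal M)$ holds for all of them if and only if $k\ge\varepsilon^{-1}\ln\eta_n(\beta)$.*

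*c) The bound $\max\{\check\sigma(\mathcal M_k),\check\sigma^*(\mathcal M_k)\}^{1/k}\ge e^{-\varepsilon}\check\rho(\mathcal M)$ holds for all of them if $k\ge(2\varepsilon)^{-1}\ln\beta$. When $n\ge2r(\beta)$, this condition is also necessary.*

If $\mathcal M$ is finite and $K'$ has generators $g_1,\dots,g_L$, then $\check\sigma^*(\mathcal M_k)$ is the largest $\mu$ for which the linear system

$$(\varphi,g_l)\ge0,\qquad\sum_l(\varphi,g_l)=1,\qquad(\varphi,Ag_l-\mu g_l)\ge0\qquad(l\le L,\ A\in\mathcal M_k)$$

has a solution $\varphi$. It can be found by bisection. For positive matrices one may take the $g_l$ to be the columns of the matrices in $\mathcal M$.

Theorem 1 requires $k\ge\varepsilon^{-1}\ln\beta$. Part c) halves this length. Up to the rounding of $k$, it thus replaces the number of products by its square root.

## 5 Applications

### 5.1 Doeblin's coefficient and the Perron root

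Let $N$ be a positive $n\times n$ row-stochastic matrix with projective diameter $\Delta>0$. This means that $e^\Delta$ is the best constant in (4). By (12), its Doeblin coefficient satisfies

$$\sum_j\min_iN_{ij}\ \ge\ \frac{n(e^{\Delta/n}-1)}{e^\Delta-1}\ >\ \frac{\Delta}{e^\Delta-1}.$$

By the converse in Theorem 4, the first bound is attained for every $n$ and $\Delta$. For $n=2$ it equals $1-\tanh(\Delta/4)$, in agreement with [15, 3].

Any positive matrix $A$ is diagonally similar to $\rho(A)$ times a stochastic matrix, and this similarity preserves the trace and condition (4). So every positive $n\times n$ matrix satisfying (4) obeys the sharp bounds

$$\frac{\operatorname{tr}A}{\eta_n(\beta)}\ \le\ \rho(A)\ \le\ \gamma_n(\beta)\operatorname{tr}A .$$

### 5.2 A generalized partition function

The growth of the number of ternary expansions with digits $0,\dots,13$ is governed by three $7\times7$ matrices that preserve $\mathbb R^7_{+,2}$ [14]. For $k=9$, that paper guarantees the ratios $4^{1/9}\approx1.17$ for the subradius and $7^{1/9}\approx1.24$ for the radius. The ratios it observes are about $1.02$.

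Theorem 2 and Proposition 1 show that the same computations come with the guarantees $(13/7)^{1/9}<1.072$ and $(7/4)^{1/9}<1.065$. These are the best guarantees that follow from this invariant pair alone. The remaining gap is due to properties of the particular matrices.

## 6 Conclusion

For sets with an invariant embedded pair, the worst-case errors of the conic bounds are extreme traces of stochastic matrices. This gave the optimal constants $\gamma_n(\beta)$ and $\eta_n(\beta)$, with examples that attain them for every product length. Using the dual of the inner cone as well reduces the factor for the subradius to $\sqrt\beta$, and no further when $n\ge2r(\beta)$.

Two constants remain undetermined. The first is the best factor for $\max\{\check\sigma,\check\sigma^*\}$ when $n<2r(\beta)$. The second is the exact value of $\Gamma$ for the semidefinite cone of order $r\ge3$, where Theorem 8c gives only its order of growth in $\beta$.

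## A Proof of Lemma 1

Let $B\ge1$ be the best constant in (2). Consider a line as in Definition 2. Choose nonzero $p,q\in K^*$ with $(p,x)=(q,y)=0$. Then $(q,x')\ge(q,y')>0$, and so

$$\frac{|x-y'|}{|x-x'|}=\frac{(p,y')}{(p,x')}\le\frac{(p,y')(q,x')}{(p,x')(q,y')}\le B.$$

Thus $\beta(K,K')\le B$.

Conversely, let $a,b\in K'$ be linearly independent, since (2) is trivial otherwise. Choose coordinates in their span in which the section of $K$ is the positive quadrant. Both vectors have positive coordinates. After exchanging them if necessary, $\kappa=b_1a_2/(b_2a_1)>1$.

Every element of $K^*$ restricts to a nonnegative combination of the two coordinates. Supporting functionals of $K$ along the two boundary rays restrict to positive multiples of the coordinates themselves. So $\kappa$ is exactly the best constant in (2) for these $a,b$.

The segment from $x=(0,1)$ to $y=(T,0)$ meets the rays of $a$ and $b$ at points of $[x',y']$. As $T\to\infty$, their first coordinates tend to $a_1/a_2$ and $b_1/b_2$. Hence $\beta(K,K')\ge\kappa$, and therefore $\beta(K,K')\ge B$. □

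## B Proof of Theorem 8

We begin with a general lower bound. If $K$ has a chain of exposed faces $\{0\}=F_0\subsetneq\dots\subsetneq F_r=K$ with $r\ge2$, then

$$\Gamma(K,\beta)\ge\gamma_r(\beta),\qquad H(K,\beta)\ge\eta_r(\beta). \tag{13}$$

To prove it, choose $a_j$ in the relative interior of $F_j$. Choose $p_j\in K^*$ exposing $F_{j-1}$, with $(p_j,a_j)=1$. Then $(p_j,a_i)=0$ for $i<j$. For $\delta>0$ put $y_j=\delta^{-j}p_j$, and define a linear map $U$ on $\mathbb R^r$ by $Ue_i=\delta^ia_i$. As $\delta\to0$, we have $(y_j,Uz)\to z_j$ for every $z\in\mathbb R^r$.

Let $x_1,\dots,x_r\in\mathbb R^r$ be the vectors of either system from the proof of Theorem 6a. The map $U$ sends $\mathbb R^r_+$ into $K$ and positive vectors into $\operatorname{int}K$. By Lemma 1, the vectors $Ux_j$ generate an embedded cone with parameter at most $\beta$. With $f=\sum y_j$, the system $\big(y_j,\ Ux_j/(f,Ux_j)\big)$ has trace tending to $1/\gamma_r(\beta)$ or to $\eta_r(\beta)$ respectively. This proves (13).

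**a)** A polyhedral cone in $\mathbb R^n$ has such a chain with $r=n$. Theorems 3 and 5 give the matching upper bounds.

**b)** Let $K=\{(s,w)\in\mathbb R\times\mathbb R^{n-1}:|w|\le s\}$. This cone is self-dual and homogeneous [5]. Take a system with $m\le n$. If $f\in\partial K$, then all $y_j$ are multiples of $f$ and the trace is $1$. Otherwise, an automorphism of $K$ reduces to the case $f=(1,0)$. Then

$$y_j=p_j(1,v_j),\qquad x_j=(1,w_j),\qquad p_j>0,\quad\sum p_j=1,\quad\sum p_jv_j=0,\quad|v_j|\le1.$$

Put $\bar w=\sum p_jw_j$ and $V=\sum p_j|w_j-\bar w|^2$. The trace $\tau$ satisfies

$$|\tau-1|=\Big|\sum_jp_j(v_j,w_j-\bar w)\Big|\le\sqrt V.$$

We bound $V$ as in Jung's theorem (see [4] for its hyperbolic form). Put $s_j=\sqrt{1-|w_j|^2}$ and $h=\frac12(\beta^{1/2}+\beta^{-1/2})$. In the planar coordinates of Appendix A, the Lorentz form is a multiple of the product of the two coordinates. Hence the constant $\kappa$ of the pair $x_i,x_j$ satisfies

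$$\frac{1-(w_i,w_j)}{s_is_j}=\frac{\kappa^{1/2}+\kappa^{-1/2}}2\le h. \tag{14}$$

Multiply (14) by $p_ip_js_is_j$ and sum, noting that its left side is $1$ when $i=j$. With $D=h-(h-1)/n$, two uses of the Cauchy–Schwarz inequality give

$$1-|\bar w|^2\le h\Big(\sum p_js_j\Big)^2-(h-1)\sum p_j^2s_j^2\le D\sum p_js_j^2=D\,(1-|\bar w|^2-V).$$

Thus $V\le1-1/D=t^2$, and every trace lies in $[1-t,1+t]$.

For equality, let $v_1,\dots,v_n$ be the unit vectors of a regular simplex centred at $0$. Put $p_j=1/n$, and take either $w_j=tv_j$ for all $j$ or $w_j=-tv_j$ for all $j$. For $i\ne j$, the left side of (14) equals $(1+\frac{t^2}{n-1})/(1-t^2)=h$. So the $x_j$ generate a cone with parameter $\beta$, and the trace is $1\pm t$. Finally, $t<1-\beta^{-1/2}$ gives $1/(1-t)<\sqrt\beta$.

**c)** The matrices supported on the leading $j\times j$ block, $j=0,\dots,r$, form a chain of exposed faces. So (13) gives $\Gamma\ge\gamma_r(\beta)\ge\frac1r\beta^{1-1/r}$.

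For the upper bound take a system $(Y_j,X_j)$, and let $X$ be one of the $X_j$ with smallest determinant. The eigenvalues of $X^{-1/2}X_jX^{-1/2}$ have product at least $1$. By (2), applied to functionals of rank one, the largest is at most $\beta$ times the smallest. The smallest is therefore at least $\beta^{-(r-1)/r}$, that is, $X_j\succeq\beta^{-(r-1)/r}X$. It follows that

$$\sum_j(Y_j,X_j)\ \ge\ \beta^{-(r-1)/r}\sum_j(Y_j,X)=\beta^{-(r-1)/r}.\qquad\square$$
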